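# Composition Attacks and the Necessity of Randomized Response

Claude

*Autonomous unpublished manuscript*

## Abstract

When organizations publish independently about overlapping populations, an adversary can combine their releases. Two general defenses are known. The organizations can divide a privacy budget among themselves, or they can randomize each person's record once and reuse the result. We show that there is essentially no third defense, even for organizations that share unlimited secret randomness and know exactly how their populations overlap. Suppose that each database has $n$ records and that each person appears in $m$ releases.

1. We give a composition attack that applies to every scheme. It bounds the statistical power of a release by a sum of two terms, one for each defense. This determines the optimal error for every family of linear queries, up to a factor $O(\sqrt{\log(1/\delta)})$, for all $m\ge n$.

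2. Once $m\gg\epsilon^2n^2$, every resistant scheme can be simulated on i.i.d. data by randomized response, with no trusted curator. Both the threshold and the number of respondents are optimal up to logarithmic factors. For unlimited releases the simulation is exact: an algorithm can be kept $\epsilon$-differentially private if and only if it is a non-interactive $\epsilon$-local protocol.

3. Deterministic schemes fail earlier, at $m=O(n^{3/2}\sqrt{\log n})$, even when the populations are random. In this sense randomness is necessary for resisting independent releases, which answers a question of Ganta, Kasiviswanathan and Smith.

## 1 Introduction

Ganta, Kasiviswanathan and Smith [23] introduced *composition attacks*, in which an adversary combines independent releases about overlapping populations. They showed experimentally that $k$-anonymity and its variants are vulnerable, and they proved that relaxed forms of differential privacy are not. They asked whether randomness is necessary for resisting such attacks, and they proposed overlapping contingency tables as a further case to study.

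Behind these questions is a more basic one: *which* schemes resist independent releases? The composition theorem [18] gives a sufficient condition. If a person appears in $m$ releases, each should be roughly $(\epsilon/\sqrt m)$-differentially private. This dependence is optimal for worst-case algorithms run with independent coins [25].

Organizations that cannot pool their data can still agree on a secret key, however, and use it to correlate their noise. Keyed or "sticky" noise is an old defense against repeated queries [12], and it has been deployed in several systems. Some designs have been broken by attacks tailored to them [3, 22]. Others are provably safe, such as reusing one randomized response [33] per person [21]. Moreover, if all the organizations hold the *same* database, a key lets them compute the same synthetic data set and safely answer exponentially many counting queries [8]. This paper determines what is possible when the databases only overlap.

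### 1.1 Contributions

#### 1.1.1 The Structure of Resistant Schemes

**Example.** Each of many hospitals reports the fraction of its $n$ patients who have some condition. Alice visits $m$ of them. With independent noise, the error is about $\sqrt m/(\epsilon n)$. With a key, the hospitals can attach a permanent noise value to each patient, and the error is about $1/(\epsilon\sqrt n)$ for every $m$. They might hope to do better by all adding one common noise value of size $1/(\epsilon n)$. This hides Alice's record from anyone who reads only her hospitals' reports. But the hospitals that she did not visit reveal the common value.

**Star Attacks.** Our attack generalizes that comparison. It averages tests applied to the releases that contain the target, and subtracts the same tests applied to randomly chosen controls. If a scheme survives, then its output distributions $M(\mu)$ and $M(\nu)$, on data drawn from $\mu$ and $\nu$, have statistical difference at most

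$$O(\epsilon\sqrt n)\,\|\mu-\nu\|_\varphi+O\!\left(\frac{\epsilon n}{\sqrt m}+n\delta\right)\|\mu-\nu\|_1$$

(Theorem 7). Here $\varphi$ is a single random bounded function of a record, and $\|\mu-\nu\|_\varphi$ measures how much its mean changes. The first term is the rate at which $n$ randomized responses to $\varphi$ distinguish $\mu$ from $\nu$. The second is the rate allowed by dividing the budget.

**Consequences.** For $m\gg\epsilon^2n^2$ and $\delta\ll1/n$, the second term is negligible. The scheme can then be replaced by a survey of $O(\epsilon^2n^2\log|\mathcal D|)$ people, where $\mathcal D$ is the record domain, in which each person gives one randomized bit (Theorem 8). Both bounds are tight up to logarithms (Proposition 12). For linear queries, including cells of contingency tables, we find the optimal error at intermediate values of $m$ as well (Theorem 9). A separate argument gives the exact characterization for unlimited releases (Theorem 13).

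The local model of privacy [26] is usually motivated by distrust of the curator. These results show that composition alone forces it, even when every curator is trusted.

**Related Work on the Limits of Composition.** The closest result is due to Dwork, Naor and Vadhan [16]. They show that a stateless mechanism with independent coins answers at most $\tilde O(n^2)$ counting queries, and the keyless case of Theorem 7 is in that spirit. Liu and Li [27] study cross-silo attacks, also with independent coins. With a key, useful schemes survive any number of releases, so the problem becomes one of describing them. Reconstruction and fingerprinting bounds [13, 10, 19] allow correlated noise, but they concern particular query families and give no such description.

Edmonds, Nikolov and Ullman [20] characterize linear queries *within* the local model by the factorization norm that reappears here. Amin, Joseph and Mao [2] derive a local model from repeated intrusions into a curator's memory. Blanc, Pires and Pitassi [7] derive central differential privacy from axioms that include composition. Bai et al. [4] give conditions under which Pufferfish privacy composes.

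#### 1.1.2 Deterministic Schemes

A nonconstant deterministic algorithm trivially fails against an adversary who knows every other record. The real question is whether uncertainty in the data can replace noise, as in noiseless privacy [6, 5]. Theorem 14 gives a passive attack on all useful deterministic schemes. It works with i.i.d. records and random populations, and it needs only $2n-1$ known records. It succeeds at $m\approx n^{3/2}$, whereas independent noise survives until $m\approx n^2$.

Cohen et al. [11] recently proved that randomness is necessary for adaptive data analysis. Their adversary chooses queries adaptively in order to cause overfitting. Ours only reads releases of one fixed statistic.

## 2 Schemes for Independent Releases

Records lie in a finite set $\mathcal D$ with $|\mathcal D|\ge2$, and we fix a default record $\bot\in\mathcal D$. For $f:\mathcal D\to\mathbb R$ and a signed measure $\Delta$, write $f(\Delta)=\sum_a\Delta(a)f(a)$. We write $\mathbf{SD}$ for statistical difference.

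Two random variables are *$(\epsilon,\delta)$-indistinguishable* if the probability of every event under either is at most $e^\epsilon$ times its probability under the other, plus $\delta$. An algorithm is *$(\epsilon,\delta)$-differentially private* if changing one record gives $(\epsilon,\delta)$-indistinguishable outputs. We omit $\delta$ when it is zero. We use the standard guarantees of the Laplace, Gaussian and exponential mechanisms [17].

Throughout Sections 2 and 3, $n,m\ge2$, $0<\epsilon\le1$ and $0<\delta\le1/n$.

**Definition 1 (Pattern).** A *pattern* consists of individuals $1,\dots,N$ and *rosters* $S_1,\dots,S_k$, each a list of $n$ distinct individuals. Its *load* is the largest number of rosters containing one individual.

**Definition 2 (Scheme).** A *scheme* on a pattern consists of a secret random key $K$, independent of the data $x\in\mathcal D^N$, and algorithms $\mathcal A_1,\dots,\mathcal A_k$, each with its own coins. Organization $j$ receives a *request* $\theta_j$ from a fixed set and publishes
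$$Y_j=\mathcal A_j(\theta_j,x_{S_j},K).$$
The scheme is *keyless* if $K$ is constant. We write $M_\theta(\mu)$ for the distribution of the release of a uniformly random organization, given request $\theta$ and i.i.d. records from $\mu$.

A request names the statistic wanted, and there may be just one possible request. The algorithms and the distribution of the key may depend on the whole pattern. The only restriction is that an organization does not see the other organizations' inputs or outputs.

**Definition 3 (Resistance).** Let $\mathcal P$ be a nonempty closed convex set of distributions on $\mathcal D$. A scheme is *$(\epsilon,\delta)$-resistant for $\mathcal P$* if the following holds for all requests, every individual $i$, all $a,a'\in\mathcal D$, and all choices of $\mu_l\in\mathcal P$ for $l\ne i$. When the records $x_l\sim\mu_l$ are independent, the transcripts $(Y_1,\dots,Y_k)$ for $x_i=a$ and for $x_i=a'$ are $(\epsilon,\delta)$-indistinguishable.

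If $\mathcal P$ contains all distributions, this is differential privacy of the transcript. Smaller classes give weaker definitions, under which the adversary may be uncertain about every record. Our main result covers these as well.

**Definition 4 (Local protocol).** In an *$\epsilon$-local protocol*, a public random string selects an $\epsilon$-differentially private map on single records. Each user applies it independently to his or her own record. A server computes the output from the string and the list of reports.

### 2.1 The Pattern

**Lemma 5.** There is a pattern $G(n,m,\delta)$, with $2nm^3/\delta\le k\le4nm^3/\delta$, such that:

1. every individual lies in exactly $m$ rosters;
2. any two rosters share at most one individual;
3. for every $F\in[0,1]^k$ with average $\bar F$,
$$\frac1N\sum_i\Big(\frac1m\sum_{j:\,i\in S_j}F_j-\bar F\Big)^2\le\frac1{\min(n,m)}.$$

*Proof.* Put $L=\max(n,m)$ and choose a prime $p\in[L,2L]$. Start with individuals $(t,u)\in\{0,\dots,n-1\}\times\mathbb F_p$. The rosters are the lines $u=\alpha+\beta t$ with $\alpha\in\mathbb F_p$ and $\beta\in\{0,\dots,m-1\}$. Properties 1 and 2 hold.

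Fourier transforms in $u$ and $\alpha$ split the incidence matrix into $p$ blocks of size $n\times m$. The block at frequency zero is all ones. Every other block is a submatrix of a $p\times p$ Fourier matrix, so it has norm at most $\sqrt p$. Hence the incidence matrix has norm at most $2\sqrt L$ on vectors of sum zero.

Marcus, Spielman and Srivastava [28] prove that every $(n,m)$-biregular bipartite graph has a 2-lift whose new eigenvalues have absolute value at most $\sqrt{n-1}+\sqrt{m-1}$. Such a lift doubles the graph, preserves degrees, creates no 4-cycles and preserves the bound $2\sqrt L$. Lift until $k$ is in the required range. Since $k/N=m/n$, the left side of property 3 is at most $4L\cdot(k/4)/(Nm^2)=L/(nm)$. ∎

### 2.2 Star Attack

A *test* is a triple $q=(\theta,\mu,B)$, where $\theta$ is a request, $\mu\in\mathcal P$, and $B$ is a set of outputs. Fix a scheme on $G(n,m,\delta)$ and consider the following experiment.

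> **Algorithm 1: Star attack**
>
> *Input:* a target $i$, a record $a$, and a finitely supported distribution $\lambda$ on tests.
>
> 1. Draw the key $K$.
> 2. Independently for each of the $m$ rosters $S_j$ containing $i$:
>    - Draw a test $(\theta_j,\mu_j,B_j)\sim\lambda$ and a uniform *control* $c_j\in[k]$.
>    - Run $\mathcal A_j$ with request $\theta_j$, record $a$ for $i$, and $n-1$ fresh records from $\mu_j$. Call the output $Y_j$.
>    - Run $\mathcal A_{c_j}$ with request $\theta_j$ and $n$ fresh records from $\mu_j$. Call the output $Y'_j$.
> 3. Return $V_a=\frac1m\sum_j\big(\mathbf 1[Y_j\in B_j]-\mathbf 1[Y'_j\in B_j]\big)$.

For a test $q=(\theta,\mu,B)$, let $F^q_j(K)$ be the probability, given $K$, that $\mathcal A_j$ outputs an element of $B$ on request $\theta$ and i.i.d. records from $\mu$. Let $F^q_{j,i,a}(K)$ be the same probability with $i$'s record set to $a$. Define

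$$Z^q_a(i,K)=\frac1m\sum_{j:\,i\in S_j}F^q_{j,i,a}(K)-\frac1k\sum_{j=1}^kF^q_j(K),\qquad Z^\lambda_a=\mathbb E_{q\sim\lambda}Z^q_a .$$

**Lemma 6.** Fix $i$. Given $K$, the variable $V_a\in[-1,1]$ has mean $Z^\lambda_a(i,K)$ and variance at most $1/m$. If the scheme is $(\epsilon,\delta)$-resistant for $\mathcal P$, then $V_a$ and $V_\bot$ (with $K$ random) are $(\epsilon,2\delta)$-indistinguishable.

*Proof.* Given $K$, the $m$ summands are independent and lie in $[-1,1]$. This gives the first claim.

A roster meets at most $nm$ rosters, counting itself. So, except with probability $m\cdot2m\cdot nm/k\le\delta$, the control rosters are disjoint from one another and from every roster containing $i$. Fix such controls, and fix the tests. The rosters containing $i$ meet only at $i$. The $2m$ outputs are therefore distributed as part of one real transcript, in which the records other than $x_i$ are independent with distributions in $\mathcal P$. Apply Definition 3, and add $\delta$ for the exceptional event. ∎

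## 3 The Structure of Resistant Schemes

For a random function $\varphi:\mathcal D\to[-1,1]$, define the seminorm
$$\|\Delta\|_\varphi=\big(\mathbb E\,\varphi(\Delta)^2\big)^{1/2}.$$
It is at most $\|\Delta\|_1$.

**Theorem 7 (Main Result).** Suppose that a scheme on $G(n,m,\delta)$ is $(\epsilon,\delta)$-resistant for $\mathcal P$. Then there is a random function $\varphi:\mathcal D\to[-1,1]$ such that, for all requests $\theta$ and all $\mu,\nu\in\mathcal P$,

$$\mathbf{SD}\big(M_\theta(\mu),M_\theta(\nu)\big)\le6\epsilon\sqrt n\,\|\mu-\nu\|_\varphi+\Big(\frac{8\epsilon n}{\sqrt m}+4n\delta\Big)\|\mu-\nu\|_1 .$$

If the scheme is keyless, one can take $\varphi=0$.

The same $\varphi$ works for every request and every pair of distributions. This is what allows a simulation without interaction.

**Theorem 8 (Simulation by randomized response).** In the setting of Theorem 7, let $0<\eta<1$, $m\ge(64\epsilon n/\eta)^2$ and $\delta\le\eta/(32n)$. There is an $\epsilon$-local protocol with
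$$n'=\big\lceil C\epsilon^2n^2\log|\mathcal D|/\eta^4\big\rceil$$
users, where $C$ is an absolute constant, with the following property. For every $\mu\in\mathcal P$ and every request $\theta$ given to the server, the output on i.i.d. records from $\mu$ is within statistical difference $\eta$ of $M_\theta(\mu)$.

For linear queries we can say more. Let $W$ be a finite family of functions $w:\mathcal D\to\mathbb R$, viewed as a matrix. After subtracting constants, we may assume $w(\bot)=0$. A scheme with request set $W$ has *error $\alpha$* if, for all $w$ and $\mu$, each organization's answer on i.i.d. records from $\mu$ is within $\alpha$ of $w(\mu)$ with probability at least $2/3$.

Let $\gamma_2(W)$ be the least $\gamma$ for which we can write $w(a)=\langle u_w,v_a\rangle$ with $\|u_w\|_2\le\gamma$ and $\|v_a\|_2\le1$. Let $\|W\|_\infty$ be the largest absolute entry. Define

$$\Gamma(W)=\min_{W=W_1+W_2}\left\{\frac{\gamma_2(W_1)}{\epsilon\sqrt n}+\|W_2\|_\infty\min\Big(1,\frac{\sqrt m}{\epsilon n}\Big)\right\}.$$

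**Theorem 9 (Linear queries).** Let $m\ge n$. Every $(\epsilon,\delta)$-differentially private scheme for $W$ on $G(n,m,\delta)$ has error $\Omega(\Gamma(W))$. On every pattern of load at most $m$, there is such a scheme with error $O(\Gamma(W)\sqrt{\log(1/\delta)})$.

**Corollary 10 (Contingency tables).** Fix $t\ge1$, and let $W$ consist of the cells of all $t$-way tables on $d\ge t$ binary attributes. Then Theorem 9 applies with
$$\Gamma(W)=\Theta_t\Big(\min\Big\{1,\ \frac{\sqrt m}{\epsilon n},\ \frac{d^{t/2}}{\epsilon\sqrt n}\Big\}\Big).$$

### 3.1 Proof of the Main Result

We regard each $Z^q_a$ as a random variable of $\omega=(i,K)$, where $i$ is uniform and independent of $K$. The following lemma says that the noise attached to a particular individual is small, and that it accounts for almost all of that individual's influence. The proof of its second part combines Maurey's sampling argument with the minimax argument used for dense model theorems [32, 29].

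**Lemma 11 (Main Lemma).** Under the hypothesis of Theorem 7, put $\rho=2\epsilon/\sqrt m+4\delta$.

(a) For every test $q$, $\ \mathbb E(Z^q_\bot)^2\le9/\min(n,m)$.

(b) For every $a$ there is a random variable $\varphi_a(\omega)\in[-1,1]$ such that, for all tests $q$,
$$\big|\,\mathbb EZ^q_a-\mathbb EZ^q_\bot-2\epsilon\,\mathbb E[\varphi_aZ^q_\bot]\,\big|\le\rho .$$
For a keyless scheme one can take $\varphi_a=0$.

*Proof.* (a) Let $q=(\theta,\mu,B)$ and $h=\min(n,m)$. Fix $K$ and draw $a\sim\mu$. Since $\mathbb E_aF^q_{j,i,a}=F^q_j$, convexity of the variance gives

$$\mathbb E_a(Z^q_a)^2\le\Big(\frac1m\sum_{j:\,i\in S_j}F^q_j-\bar F^q\Big)^2+\frac1m\sum_{j:\,i\in S_j}\operatorname{Var}_aF^q_{j,i,a}.$$

Average over $i$. The first term contributes at most $1/h$, by Lemma 5. For fixed $j$, the variables $F^q_{j,i,x_i}-F^q_j$ with $i\in S_j$ are projections of one centered indicator onto mutually orthogonal subspaces, because the records are independent. Their variances sum to at most $1/4$. The second term therefore contributes at most $1/(4n)$.

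Now run Algorithm 1 with the single test $q$. By Lemma 6, for every $a$,
$$\mathbb E(Z^q_\bot)^2\le\mathbb EV_\bot^2\le e^\epsilon\,\mathbb EV_a^2+2\delta\le e\big(\mathbb E(Z^q_a)^2+1/m\big)+2\delta .$$
Averaging over $a\sim\mu$ bounds this by $(9e/4+2)/h\le9/h$.

(b) Suppose that $U$ and $U'$ are $(\epsilon,2\delta)$-indistinguishable and lie in an interval of length 2 containing zero. For $t>0$,
$$\Pr[U>t]-\Pr[U'>t]\le2\epsilon\Pr[U'>t]+2\delta,$$
$$\Pr[U'<-t]-\Pr[U<-t]\le2\epsilon\Pr[U'<-t]+2\delta .$$
Integrating over the interval gives
$$\mathbb EU-\mathbb EU'\le2\epsilon\,\mathbb E|U'|+4\delta. \tag{1}$$
Apply this to $V_a$ and $V_\bot$. Lemma 6 gives $\mathbb E|V_\bot|\le\mathbb E|Z^\lambda_\bot|+1/\sqrt m$. Hence, for every $\lambda$,
$$\mathbb EZ^\lambda_a-\mathbb EZ^\lambda_\bot\le2\epsilon\,\mathbb E|Z^\lambda_\bot|+\rho. \tag{2}$$

Let $\mathcal B$ be the set of random variables $v(\omega)$ with $|v|\le1$. It is convex and weakly compact in $L^2$. The function
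$$g(\lambda,v)=\mathbb EZ^\lambda_a-\mathbb EZ^\lambda_\bot-2\epsilon\,\mathbb E[vZ^\lambda_\bot]$$
is affine in each argument and weakly continuous in $v$. By (2), the choice $v=\operatorname{sign}Z^\lambda_\bot$ gives $g(\lambda,v)\le\rho$.

For any finite set of tests, the minimax theorem thus gives one $v\in\mathcal B$ with $g(q,v)\le\rho$ for all $q$ in the set. By compactness, some $v=\varphi_a$ works for all tests. Replacing $B$ by its complement negates $g(q,v)$, so the bound holds in absolute value.

If $K$ is constant, fix $i$ and $q$, and apply (1) to $V_a-Z^q_\bot(i,K)$ and $V_\bot-Z^q_\bot(i,K)$. This gives $Z^q_a(i,K)-Z^q_\bot(i,K)\le\rho$, so $\varphi_a=0$ works. ∎

*Proof of Theorem 7.* Let $\varphi$ be the random function $a\mapsto\varphi_a(\omega)$. Fix $\theta$ and a set $B$ of outputs. Put $\Delta=\mu-\nu$, and for $t\in[0,1]$ put $\mu_t=\nu+t\Delta\in\mathcal P$ and $q_t=(\theta,\mu_t,B)$.

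Let $P(t)$ be the probability of $B$ under $M_\theta(\mu_t)$. It is a polynomial in $t$. By the product rule,

$$P'(t)=\frac1k\sum_j\sum_{i\in S_j}\sum_a\Delta(a)\,\mathbb EF^{q_t}_{j,i,a}=n\sum_a\Delta(a)\big(\mathbb EZ^{q_t}_a-\mathbb EZ^{q_t}_\bot\big).$$

The second equality uses $kn=Nm$ and $\sum_a\Delta(a)=0$. Lemma 11 and Cauchy–Schwarz give

$$|P'(t)|\le2\epsilon n\,\big|\mathbb E[\varphi(\Delta)Z^{q_t}_\bot]\big|+n\rho\|\Delta\|_1\le6\epsilon n\Big(\frac1{\sqrt n}+\frac1{\sqrt m}\Big)\|\Delta\|_\varphi+n\rho\|\Delta\|_1 .$$

Use $\|\Delta\|_\varphi\le\|\Delta\|_1$ in the term with $1/\sqrt m$. Then integrate over $t$ and maximize over $B$. ∎

### 3.2 Proofs of the Consequences

*Proof of Theorem 8.* Let $\kappa=\tanh(\epsilon/2)\ge\epsilon/3$. User $u$ draws an independent copy $\varphi_u$ of $\varphi$. The user reports $\varphi_u$, which does not depend on the data, and a bit $b_u\in\{\pm1\}$ with mean $\kappa\varphi_u(x_u)$. This is $\epsilon$-differentially private, since $(1+\kappa)/(1-\kappa)=e^\epsilon$. The server finds $\hat\nu\in\mathcal P$ minimizing
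$$R(\nu)=\frac1{n'}\sum_u\Big(\varphi_u(\nu)^2-\frac{2b_u}\kappa\varphi_u(\nu)\Big)$$
and outputs a sample from $M_\theta(\hat\nu)$.

We have $\mathbb ER(\nu)=\|\nu-\mu\|_\varphi^2-\|\mu\|_\varphi^2$. Also $R(\nu)=\sum_{a,a'}\nu(a)\nu(a')R_{a,a'}$, where $R_{a,a'}$ is the average of the i.i.d. variables $\varphi_u(a)\varphi_u(a')-2b_u\varphi_u(a)/\kappa$. These are bounded by $9/\epsilon$ in absolute value. Since $R(\hat\nu)\le R(\mu)$, Hoeffding's bound for a maximum gives

$$\mathbb E\|\hat\nu-\mu\|_\varphi^2\le2\,\mathbb E\max_{a,a'}|R_{a,a'}-\mathbb ER_{a,a'}|\le\frac{18}\epsilon\sqrt{\frac{2\ln(2|\mathcal D|^2)}{n'}} .$$

For large $C$, the first term of Theorem 7 for the pair $(\mu,\hat\nu)$ has expectation at most $\eta/2$. The second term is at most $\eta/2$ by the assumptions on $m$ and $\delta$. Convexity of statistical difference finishes the proof. ∎

*Proof of Theorem 9.* **Lower bound.** Suppose the error is $\alpha>0$, and set
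$$\|\Delta\|_*=6\epsilon\sqrt n\,\|\Delta\|_\varphi+(8\epsilon n/\sqrt m+4)\|\Delta\|_1 .$$
Let $\Delta$ have sum zero and $w(\Delta)=3\alpha$. If $\|\Delta\|_1\le2$, then $\Delta$ is a difference of two distributions. Accuracy forces their outputs to have statistical difference at least $1/3$, so $\|\Delta\|_*\ge1/3$ by Theorem 7. If $\|\Delta\|_1>2$, the same bound is immediate. By scaling, $|w(\Delta)|\le9\alpha\|\Delta\|_*$ for all $\Delta$ of sum zero.

Apply the Hahn–Banach theorem to the subspace of pairs $(\varphi(\Delta),\Delta)$ in $L^2\oplus\ell_1(\mathcal D)$. We obtain $w(\Delta)=\langle u_w,\varphi(\Delta)\rangle+r_w(\Delta)$, with
$$\|u_w\|_2\le54\alpha\epsilon\sqrt n,\qquad\|r_w\|_\infty\le9\alpha(8\epsilon n/\sqrt m+4).$$
In particular,
$$w(a)=\langle u_w,\varphi_a-\varphi_\bot\rangle+\big(r_w(a)-r_w(\bot)\big).$$
This decomposition shows that $\Gamma(W)\le108\alpha+216\alpha$.

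**Upper bound.** Take an optimal decomposition. Write $w_1(a)=\langle u_w,v_a\rangle$ with $\|u_w\|_2\le\gamma=\gamma_2(W_1)$ and $\|v_a\|_2\le1$, and put $r=\|W_2\|_\infty$. The key holds an independent vector $g_i\sim\mathcal N(0,\sigma^2I)$ for each individual. The organization with roster $S$ publishes

$$\frac1n\sum_{i\in S}\langle u_w,v_{x_i}+g_i\rangle+\Big[\frac1n\sum_{i\in S}w_2(x_i)+\mathcal N\big(0,\sigma^2r^2m/n^2\big)\Big],$$

omitting the bracket if $\sqrt m>\epsilon n$.

The transcript is a function of the vectors $v_{x_i}+g_i$ and the brackets. After rescaling the brackets, these form a Gaussian mechanism with noise $\sigma$ and $\ell_2$-sensitivity at most $\sqrt8$. So $\sigma=O(\sqrt{\log(1/\delta)}/\epsilon)$ suffices for privacy. The noise, together with the bias from an omitted bracket, is $O(\Gamma(W)\sqrt{\log(1/\delta)})$. The sampling error is $O((\gamma+r)/\sqrt n)$, which is $O(\Gamma(W))$ because $m\ge n$. ∎

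*Proof of Corollary 10.* Each cell is a bounded polynomial of degree $t$, so its Fourier expansion gives $\gamma_2(W)=O_t(d^{t/2})$. The upper bound follows by taking $W_1=W$ or $W_1=0$.

For the lower bound, it suffices to consider decompositions with $\|W_2\|_\infty\le2^{-t-1}$. For each set $T$ of $t$ attributes, choose a cell on $T$. Its Fourier coefficient at $T$ is $\pm2^{-t}$. An optimal factorization of $W_1$ therefore satisfies $\gamma_2(W_1)\,\|\hat v(T)\|_2\ge2^{-t-1}$, where $\hat v$ is the Fourier transform of $a\mapsto v_a$. Parseval's identity gives $\sum_T\|\hat v(T)\|_2^2\le1$. Hence $\gamma_2(W_1)\ge2^{-t-1}\binom dt^{1/2}$. ∎

### 3.3 Tightness of the Simulation

An *identification task* is a finite family $(\mu_s)_{s\in\mathcal S}$ of distributions. The goal is to find $s$ from i.i.d. samples of $\mu_s$.

**Proposition 12.** There is an absolute constant $C$ for which the following hold. In each case, on every pattern of load at most $m$, some $(\epsilon,\delta)$-differentially private scheme lets each organization solve the task with probability at least $0.9$.

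(a) Let $d\ge3$, $n\ge Cd$ and $m\le\epsilon^2n^2/(Cd^2\log(1/\delta))$. There is a task on $\{0,1\}^d$ for which every $\epsilon$-local protocol with success probability $1/2$ needs $\Omega(2^d/\epsilon^2)$ users.

(b) Let $d=\lfloor\epsilon^2n/(C\log^2(m/\delta))\rfloor\ge4$, and let $p\ge d$ be prime. There is a task on $\mathcal D=[d]\times\mathbb F_p$ for which every such protocol needs $\Omega\big(\epsilon^2n^2\log|\mathcal D|/\log^4(m/\delta)\big)$ users.

Take $d=\lceil\log^2n\rceil$ in (a). A polylogarithmic factor below the threshold of Theorem 8, no simulation with polynomially many users exists. Part (b) shows that the number of users in Theorem 8 is nearly optimal. Part (a) is a quantitative form of the parity separation of [26]. Part (b) uses the propose-test-release idea of [15], with a test computed from permanent noise.

*Proof.* We first recall a standard information bound (compare [14]). Let $s$ be uniform, and suppose that $\operatorname{Var}_sf(\mu_s)\le\beta$ whenever $|f|\le1$. Fix the public string. Let $R(y\mid a)$ be the randomizer and $Q(y)$ the marginal distribution of a report. The function $f_y(a)=R(y\mid a)/Q(y)-1$ is bounded by $2\epsilon$. Bounding relative entropy by $\chi^2$-divergence, one report carries at most
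$$\mathbb E_{y\sim Q}\operatorname{Var}_sf_y(\mu_s)\le4\epsilon^2\beta$$
nats about $s$. Reports are independent given $s$. For $|\mathcal S|\ge5$, Fano's inequality therefore gives
$$n'=\Omega\big(\log|\mathcal S|/(\epsilon^2\beta)\big). \tag{3}$$

(a) For nonzero $s\in\mathbb F_2^d$, let $\mu_s$ be uniform on $s^\perp$. Then $f(\mu_s)=\hat f(0)+\hat f(s)$, so (3) applies with $\beta=1/(2^d-1)$.

Each organization runs the exponential mechanism with parameter $\epsilon_0=C_0d/n$, scoring $s$ by the number of records in $s^\perp$. The true $s$ scores $n$. Any other candidate scores more than $3n/4$ with probability at most $e^{-n/8}$. The failure probability is thus at most $2^d(e^{-n/8}+e^{-\epsilon_0n/8})$, which is at most $0.1$ for large $C_0$ and $C$. By the composition theorem [18], the transcript is differentially private with parameters
$$\big(\epsilon_0\sqrt{2m\ln(1/\delta)}+m\epsilon_0(e^{\epsilon_0}-1),\ \delta\big).$$
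The first parameter is at most $\epsilon$ when $C$ is large compared with $C_0^2$.

(b) Let $s$ range over polynomials of degree at most $d/2$ over $\mathbb F_p$, and let $\mu_s$ be uniform on $\{(t,s(t)):t\in[d]\}$. The values of a random $s$ are pairwise independent, so we can take $\beta=1/d$. Then (3) gives $n'=\Omega(d^2\log p/\epsilon^2)$, which is the claimed bound. Distinct $\mu_s$ are at Euclidean distance at least $\tau=1/\sqrt d$.

*The scheme.* The key holds an $\ell\times|\mathcal D|$ matrix $J$ of independent uniform entries $\pm1/\sqrt\ell$, and independent vectors $g_i\sim\mathcal N(0,\sigma^2I_\ell)$. Put $z_i=Je_{x_i}+g_i$, where $e_a$ is a standard basis vector. With $\sigma=O(\sqrt{\log(1/\delta)}/\epsilon)$, the tuple $(J,z_1,\dots,z_N)$ is $(\epsilon,\delta/2)$-differentially private.

An organization with roster $S$ finds the $\mu_s$ nearest in Euclidean distance to its empirical distribution $\hat\mu$, breaking ties in a fixed order. It publishes $s$ if
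$$\Big\|\frac1n\sum_{i\in S}z_i-J\mu_s\Big\|_2\le\frac\tau8, \tag{4}$$
and otherwise publishes "fail".

*Accuracy.* The vector in (4) is $J(\hat\mu-\mu_s)+\bar g$, where $\bar g$ is the average of the $g_i$ over $S$. Take $\ell=\Theta(\log(m/\delta))$ and fix the database. By the Johnson–Lindenstrauss bound for sign matrices [1] and Gaussian concentration, the following both hold except with probability $\delta/(8m)$:

- $\|J(\hat\mu-\mu_s)\|_2$ lies between $3/4$ and $5/4$ times $\|\hat\mu-\mu_s\|_2$;
- $\|\bar g\|_2\le2\sigma\sqrt{\ell/n}\le\tau/32$.

In that event, (4) holds if $\|\hat\mu-\mu_s\|_2\le\tau/16$ and fails if $\|\hat\mu-\mu_s\|_2\ge\tau/4$. Accuracy follows from Markov's inequality, since $\mathbb E\|\hat\mu-\mu_s\|_2^2\le1/n$ for the true $s$.

*Privacy.* Fix neighboring inputs $x,x'$, and define a function of $(J,z_1,\dots,z_N)$ as follows. If an organization proposes the same $s$ under $x$ and $x'$, answer according to (4) for that $s$. Otherwise answer "fail".

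The second case occurs for at most $m$ organizations. In that case, the triangle inequality shows that both empirical distributions are at distance at least $\tau/2-\sqrt2/n\ge\tau/4$ from their proposals. So, under either input, the function equals the real transcript except with probability $\delta/8$. The transcript is therefore differentially private with parameters $\epsilon$ and $\delta/2+(1+e)\delta/8\le\delta$. ∎

## 4 Unlimited Releases

With no limit on the load, the loss in the number of users disappears, and so does the need for i.i.d. data. This remains true if a single curator produces all the releases.

**Theorem 13.** Let $\epsilon>0$, and let $\mathcal A$ be a randomized algorithm on $\mathcal D^n$ with finitely many outputs. The following are equivalent.

1. For every $N\ge n$, some $\epsilon$-differentially private algorithm on $\mathcal D^N$ outputs a release $Y_S$ for every possible roster $S$, such that $Y_S$ is distributed as $\mathcal A(x_S)$ for all $x$ and $S$.
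2. Some $\epsilon$-local protocol with $n$ users has the same output distribution as $\mathcal A$ on every input.

In the protocol that we construct, the public string is a transcript for a fictitious population, and each user points to a likely look-alike in it. The analysis uses the conditioning technique of [30, 31], which also underlies the de Finetti theorems of [9].

*Proof.* Given 2, draw one public string and one report per individual, and compute every $Y_S$ from these. This proves 1.

Now assume 1. We fix $n$ and $\mathcal D$ and let $N\to\infty$.

**Conditioning.** Draw $x$ uniformly from $\mathcal D^N$, and let $T$ be the transcript. Draw independent uniform individuals $i_1,i_2,\dots$ and put $U_l=(i_l,x_{i_l})$. By exchangeability, the conditional entropies
$$h_r=H(U_{r+1}\mid T,U_1,\dots,U_r)$$
are nonincreasing. They lie between $\log N$ and $\log N+\log|\mathcal D|$. Hence some $r\le n\sqrt N$ has $h_r-h_{r+n}\le\log|\mathcal D|/\sqrt N$.

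Put $\Pi=(T,U_1,\dots,U_r)$ and $\rho_\Pi(i,a)=\Pr[x_i=a\mid\Pi]/N$. Given $\Pi$, each of $U_{r+1},\dots,U_{r+n}$ has distribution $\rho_\Pi$. The expected relative entropy of their joint conditional distribution from $\rho_\Pi^{\otimes n}$ is
$$nh_r-\sum_{l=0}^{n-1}h_{r+l}\le n(h_r-h_{r+n})=o(1).$$
By Pinsker's inequality, the expected statistical difference is also $o(1)$.

**The protocol.** Call $i$ *free* if $i\notin\{i_1,\dots,i_r\}$. For free $i$, Bayes' rule and differential privacy give $\rho_\Pi(i,a)\le e^\epsilon\rho_\Pi(i,a')$.

Let $c_\Pi(a)=\sum_{i\text{ free}}\rho_\Pi(i,a)$. This is within $r/N$ of the conditional expectation of the fraction of records equal to $a$. It therefore tends to $1/|\mathcal D|$ in probability. Choose $\tau_N\to0$ so that, with probability $1-o(1)$, every $|\mathcal D|\,c_\Pi(a)$ lies in $[e^{-\tau_N},e^{\tau_N}]$.

Use $\Pi$ as the public string. On the event just described, a user with record $a$ reports a free individual $i$ with probability $\rho_\Pi(i,a)/c_\Pi(a)$. Otherwise the user reports a constant. This randomizer is $(\epsilon+2\tau_N)$-differentially private. The server outputs the entry of $T$ for the reported list, or a default value if the list has a repetition. Call this protocol $\mathcal L_N$.

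For a user with a uniform record, the pair (report, record) is $o(1)$-close to $\rho_\Pi$ on the same event. So, for uniform $X\in\mathcal D^n$, the pair $(X,\mathcal L_N(X))$ is $o(1)$-close to $(x_S,Y_S)$ with $S=(i_{r+1},\dots,i_{r+n})$. The list $S$ has distinct entries with probability $1-o(1)$, and in that case the latter pair is distributed as $(X,\mathcal A(X))$. Since $\mathcal D^n$ is fixed, $\mathcal L_N$ converges to $\mathcal A$ on every input.

**The limit.** We use the staircase representation of [24]. For an $\epsilon'$-private randomizer, each vector $(R(y\mid a))_a$ is a nonnegative combination of vertices of the cube $[1,e^{\epsilon'}]^{\mathcal D}$. The randomizer is thus a post-processing of one that outputs a set $B\subseteq\mathcal D$ with probability $c_B\,e^{\epsilon'\mathbf 1[a\in B]}$, for some weights $c_B\in[0,1]$. Move the post-processing to the server.

By Carathéodory's theorem, the number of values of the public string can also be bounded independently of $N$. The protocols $\mathcal L_N$ are then described by points of a fixed compact set. A subsequential limit is an $\epsilon$-local protocol that computes $\mathcal A$. ∎

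## 5 Deterministic Schemes

By Theorem 7, no keyless scheme is both useful and resistant far beyond load $n^2$. We now show that deterministic schemes fail polynomially earlier.

Let the records be i.i.d. bits with mean $p$. Let $N\ge2n$, and let the public rosters $S_1,\dots,S_k$ be independent uniform $n$-subsets of $[N]$. The average load is $kn/N$. Organization $j$ publishes $Y_j=f_j(S_j,x_{S_j})\in\{0,1\}$, where $f_j$ is an arbitrary deterministic function. A longer release can first be reduced to a bit by the adversary. Call the scheme *useful* if, for every $j$, $\Pr[Y_j=1]$ is larger at $p=2/3$ than at $p=1/3$ by at least $1/3$.

**Theorem 14.** Let $0<\gamma<1/2$ and $t=\gamma^{-1}\sqrt{8n\ln(16n/\gamma)}$. For every useful deterministic scheme with $k\ge4tN$, there are a value $p\in[1/3,2/3]$ and an adversary with the following property. The adversary receives the releases, a random target, and the records of $2n-1$ other random individuals. With probability at least $1/(2n)$ it announces a value for the target's record. When it does, it is correct with probability at least $1-\gamma$.

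Take $\gamma=0.1$. Against a $(1,\delta)$-differentially private transcript, the probability of a correct announcement is at most $2e$ times that of an incorrect one, plus $\delta$. So no such adversary exists if $\delta<1/(6n)$. Thresholding a count with Laplace noise of scale $\Theta(n)$ is useful for large $n$, and it meets this guarantee up to load $\Omega(n^2/\log(1/\delta))$. Deterministic schemes fail at average load $O(n^{3/2}\sqrt{\log n})$.

The proof adapts the fingerprinting argument of [10, 19] by centering each record at its posterior mean.

*Proof.* Fix $p$ and $j$. Write $S=S_j$ and $Y=Y_j$, and let $T$ consist of the earlier rosters and releases. Generate $S$ as a uniform half of a uniform $2n$-subset $V$. For $i\in V$, put
$$\pi_i=\Pr[x_i=1\mid T,V,x_{V\setminus i}].$$
Call $i$ *exposed* if $\pi_i\notin[\gamma,1-\gamma]$, and let $\beta_{p,j}$ be the probability that a random $i\in V$ is exposed. The adversary announces the likelier value whenever the target is exposed. It therefore suffices to find $p$ and $j$ with $\beta_{p,j}\ge1/(2n)$.

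Set $\xi_i=0$ for exposed $i$, and $\xi_i=(x_i-\pi_i)/(\pi_i(1-\pi_i))$ otherwise. Then $|\xi_i|\le1/\gamma$. Define
$$\Xi=\sum_{i\in S}\xi_i-\sum_{i\in V\setminus S}\xi_i .$$
Let $\hat Y$ be the likelier value of $Y$ given $(T,S)$. We estimate $\mathbb E[(Y-\hat Y)\Xi]$ in two ways.

**Lower estimate.** Let $\partial_iY\in\{-1,0,1\}$ be the change in $Y$ when $x_i$ goes from 0 to 1. It vanishes for $i\notin S$. Given $(T,V,S,x_{V\setminus i})$, the variable $\hat Y\xi_i$ has mean zero. The variable $Y\xi_i$ has conditional mean $\partial_iY$ if $i$ is not exposed, and zero otherwise. Hence
$$\mathbb E[(Y-\hat Y)\Xi]\ge\mathbb E\sum_{i\in S}\partial_iY-n\beta_{p,j}=\frac d{dp}\Pr[Y=1]-n\beta_{p,j}.$$

**Upper estimate.** The $\xi_i$ do not depend on which half of $V$ is $S$. Choose $S$ by pairing the elements of $V$ at random and taking a random member of each pair. Hoeffding's inequality gives
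$$\Pr[|\Xi|>t]\le2e^{-t^2\gamma^2/(8n)}=\frac\gamma{8n}.$$
We always have $|\Xi|\le2n/\gamma$. Also $\Pr[Y\ne\hat Y]\le H(Y\mid T,S)$, with entropy in bits. Therefore
$$\mathbb E[(Y-\hat Y)\Xi]\le t\,H(Y\mid T,S)+\tfrac14 .$$

**Averaging.** Given the rosters, the releases are functions of $N$ bits. By the chain rule, the entropies $H(Y\mid T,S)$ therefore sum over $j$ to at most $N$. Average the two estimates over $j$ and over $p\in[1/3,2/3]$. The derivative averages to at least 1, by usefulness. So the average $\bar\beta$ of the $\beta_{p,j}$ satisfies
$$1-n\bar\beta\le\frac{tN}k+\frac14\le\frac12 .\qquad∎$$

## 6 Concluding Remarks

We have shown that dividing the budget and reusing randomized responses account for the statistical power of every scheme that resists independent releases. Beyond about $\epsilon^2n^2$ releases per person, only randomized response remains.

The results are information-theoretic, and neither the attacks nor the simulations are claimed to be efficient. The load in Theorem 8 is also large when $n$ is large, although Proposition 12 shows that this is unavoidable. We have not shown that the exponent $3/2$ in Theorem 14 is optimal. Finally, our schemes do not read one another's releases. It would be interesting to know what keyless organizations can achieve when they may consult everything published before them.
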